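# A spatial branch-and-bound for the Optimal Power Flow problem whose size is governed by the root gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that solve the optimal power flow (OPF) problem globally by solving the rank relaxation once and then branching with convex quadratic problems only. The size of their trees is usually tied to the number of non-convex equalities, which Lambert reduced to $2n$ for $n$ buses. We give an algorithm whose node count does not involve $n$. Its exponent is linear in the corank of the dual matrix and in the normalized gap at the root. This holds on every network for a fixed feasibility tolerance. Under a regularity condition satisfied by almost all feasible data, we obtain any accuracy $\epsilon$ with a number of nodes polynomial in $1/\epsilon$, with a degree that is again linear in these two quantities. The linear dependence on the gap is optimal under the Exponential Time Hypothesis. We also exhibit networks on which our algorithm needs $O(n^2)$ nodes, while Lambert's needs at least $4^{n-2}$ whatever its branching rule.

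## 1. Introduction

Consider a network with $n$ buses and admittance matrix $\mathbf Y$. Let $V=e+\mathrm jf$ be the vector of voltages and $I=\mathbf YV$ the vector of currents. Bus $i$ has a demand $\mathbf p_i+\mathrm j\mathbf q_i$ and a production $p_i+\mathrm jq_i$, which is zero unless $i$ is a generator. The OPF problem minimizes a convex quadratic production cost $h$ subject to
$$V_i\bar I_i=(p_i-\mathbf p_i)+\mathrm j(q_i-\mathbf q_i),\qquad |V_i|^2=z_i,$$
where $y=(p,q,z)$ lies in the box $\mathcal Y$ of production and voltage limits. With $x=(e,f)\in\mathbb R^{2n}$, it reads
$$(OPF)\qquad \min\ h(y)\quad\text{s.t.}\quad g_r(x,y):=x^TA_rx+a_r^Ty-b_r=0\ \ (r=1,\dots,3n),\quad y\in\mathcal Y .$$
We write $OPT$ for its value and call $g(x,y)$ the *mismatch* of a point.

The problem is strongly NP-hard [4]. Its semidefinite relaxation, or rank relaxation [1, 15], is often exact. A remaining gap can be attacked by moment relaxations [18], branch-and-cut [5, 13] or bound tightening [10]. Quadratic convex reformulation [9] instead solves one semidefinite program and uses its dual solution to convexify the objective for the whole tree. Lambert's algorithm COPF [14] attains the semidefinite bound in this way with only $2n$ non-convex equalities left to the branching. In her experiments, the instances without a gap are solved at the root. None of the four instances with at least 57 buses and a known positive gap is solved, although three of these gaps are below $0.04\%$. This raises a question: can a small root gap be turned into a small tree?

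The guarantees known to us do not answer it. Bienstock and Muñoz [3] give an approximation scheme for networks of bounded treewidth. Vavasis [21] needs about $\epsilon^{-k/2}$ convex problems when the non-convexity lies in one fixed subspace of dimension $k$, whereas here it involves every bus. Cifuentes et al. [6] give conditions under which a zero gap survives perturbation. Even near a single optimum, the number of boxes can be exponential in the dimension, which is known as the cluster problem [22]. Bounds in terms of a relaxation gap [7, 17] or of a few small eigenvalues [11] are known for discrete problems.

Our contribution is a positive answer. Let $\Delta$ be the root gap and $k$ the corank of the dual matrix, and let $\rho$ be a normalizing constant computed from this matrix in Section 2. Up to the cost of a grid on the $k$-dimensional kernel, we prove the following node counts.

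* With a tolerance $\eta$ on the mismatch, $2^{O(k+\rho\Delta/\eta)}$ nodes suffice, with no assumption on the network (Theorem 2).
* If the optimal cost is a semiconcave function of the data near their nominal value, then $(2\Delta/\epsilon)^{O(k+\rho\Delta/\eta_0)}$ nodes give accuracy $\epsilon$, where $\eta_0$ does not depend on $\epsilon$ (Theorem 3).

Both follow from Theorem 1, which applies to any quadratically constrained problem of the above form. It extends Vavasis's exponent to a non-convexity that moves from node to node, with a trace in place of the dimension. To our knowledge, these are the first bounds for OPF that are exponential in the root gap rather than in the size or the treewidth of the network.

We borrow several ideas. Our node problem is a step of the penalty convex–concave procedure [16]. The moves of our centers resemble core-set arguments [2], counting near-optimal points is usual in global optimization [19], and our Gaussian potential is inspired by stochastic localization [8]. Throughout, we count convex problems, each assumed to be solved exactly with its multipliers.

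Section 2 describes the convex problem solved at each node. Section 3 builds the tree, and Section 4 relates its size to the root gap. Section 5 gives lower bounds, and Section 6 concludes.

## 2. A compact convexification around a point

We write $Q[x]=x^TQx$. Let $\phi\in\mathbb R^{3n}$ be such that $S=\sum_r\phi_rA_r\succeq0$. As in [14], we replace the cost by the convex function
$$H(x,y)=h(y)+\phi^Tg(x,y)=S[x]+\psi(y),$$
which equals $h$ at feasible points. The root bound is $v_0=\min_{\mathcal Y}\psi$. Maximizing it over $\phi$ is the dual of the rank relaxation, but our proofs hold for any such $\phi$. We fix a cutoff $t>v_0$, for instance the cost of a local solution, and set $\Delta=t-v_0$.

The matrix $S$ is typically singular. We choose $T\succeq0$ of rank at most $k$, with $k\ge1$, such that
$$M=S+T\succ0,$$
and we let $\Theta$ be an upper bound on $T[x]$ under the voltage limits. For example, $k$ may be the corank of $S$ and $T[x]$ a weighted sum of $|V_i|^2$ over $k/2$ suitable buses. The set
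$$\mathcal C=\{(x,y):\ y\in\mathcal Y,\ H(x,y)\le t,\ h(y)\le t,\ T[x]\le\Theta\}$$
is compact and convex, and it contains every feasible point of cost at most $t$. If it is empty then $OPT>t$, so we assume that it is not. Sections 2 and 3 remain valid if further convex constraints are added to $\mathcal C$.

Next, we split $A_r=A_r^+-A_r^-$ with $A_r^\pm\succeq0$, and we set $B_r=A_r^++A_r^-$. For the magnitudes we take $A_r^-=0$. For the balances we use, with any $\alpha_i>0$,
$$\operatorname{Re}(V_i\bar I_i)=\tfrac14|\alpha_iV_i+I_i/\alpha_i|^2-\tfrac14|\alpha_iV_i-I_i/\alpha_i|^2,$$
and the same identity with $\mathrm jI_i$ in place of $I_i$. Then $B_r[x]=\frac12(\alpha_i^2|V_i|^2+|I_i|^2/\alpha_i^2)$, so that $B_r$ is sparse and has rank at most 4. We define
$$\rho=\max_r\operatorname{tr}(M^{-1}B_r),$$
which is an analogue of an effective resistance for the matrix $M$. We also choose $\theta\ge0$ and $\kappa\in[\frac34,1]$ such that $\theta\sum_rB_r\preceq(1-\kappa)M$. The choice $\theta=0$, $\kappa=1$ is always allowed. Moreover,
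$$\textstyle\sum_rB_r\preceq\Lambda M\quad\Longrightarrow\quad \rho\le4\Lambda,\ \text{ and }\ \theta=\frac1{4\Lambda},\ \kappa=\frac34\ \text{ are allowed.}\tag{1}$$

For a penalty $\lambda>0$, we will minimize the non-convex function
$$F=H+\theta\|g\|_1+\lambda\|g\|_\infty$$
over $\mathcal C$. Its minimum $F^*$ satisfies $F^*\le OPT$ whenever $OPT\le t$. The parameter that will replace the dimension is
$$D=k+\rho\lambda .$$

For a center $c\in\mathbb R^{2n}$, consider the problem
$$(P_c)\quad\begin{cases}\min\ H(x,y)+T[x-c]+\theta\sum_rs_r+\lambda s_0\\ \text{s.t. }\ \ g_r(x,y)+A_r^-[x-c]\le s_r\\ \qquad -g_r(x,y)+A_r^+[x-c]\le s_r\\ \qquad s_r\le s_0\qquad(r=1,\dots,3n)\\ \qquad (x,y)\in\mathcal C.\end{cases}$$
It is a convex quadratically constrained problem with $O(n)$ variables and constraints. Let $U_c$ be its value, $(x_c,y_c)$ an optimal solution, and $\nu_r\ge0$ the multipliers of the constraints $s_r\le s_0$. These multipliers exist by Slater's condition, and they sum to $\lambda$. We set
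$$N_c=T+\sum_r\nu_rB_r\succeq0 .$$

**Lemma 1.** *We have $F^*\le F(x_c,y_c)\le U_c$ and $\operatorname{tr}(M^{-1}N_c)\le D$. Moreover, for all $(x,y)\in\mathcal C$,*
$$U_c+M[x-x_c]\ \le\ F(x,y)+(1-\kappa)M[x-c]+N_c[x-c].\tag{2}$$

*Proof.* Let $G_r=\max(g_r+A_r^-[x-c],\,-g_r+A_r^+[x-c])$. This function is convex, and
$$|g_r|\le G_r\le|g_r|+B_r[x-c].$$
The first inequality gives $F(x_c,y_c)\le U_c$. Since $T\preceq M$ and $T$ has rank at most $k$, we have $\operatorname{tr}(M^{-1}T)\le k$. The trace bound follows.

By duality, $(x_c,y_c)$ minimizes
$$L=H+T[x-c]+\sum_r(\theta+\nu_r)G_r$$
over $\mathcal C$, with value $U_c$. As $L-M[x]$ is convex, we get $L\ge U_c+M[x-x_c]$ on $\mathcal C$. On the other hand, the upper bound on $G_r$ gives $L\le F+\theta\sum_rB_r[x-c]+N_c[x-c]$. This proves (2). ∎

Inequality (2) holds on all of $\mathcal C$. It shows that a near-optimal point is either close to $x_c$, or displaced from $c$ along the leading eigenvectors of $N_c$. These directions change with $c$, but the trace bound limits their number.

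## 3. Building a tree whose size does not involve the dimension

In this section we change coordinates so that $M$ is the identity $\mathrm{Id}$. Thus $\|x\|^2=M[x]$ and $\operatorname{tr}N_c\le D$. All constants hidden in $O(\cdot)$ are absolute.

A node is a pair $(c,E)$ and stands for the ball $\|x-c\|^2\le E$. Given $\epsilon>0$, we process it as follows. We solve $(P_c)$ and set $\ell=(E+\epsilon)/(8D)$. Let $\Pi_i$ be the orthogonal projector onto $i$ leading eigenvectors of $N_c$. Let $W_i$ be a set of at most $3^i$ unit vectors in its range, such that every unit vector of this range is within distance 1 of $W_i$. Such a set exists by the usual volume argument. The children of the node are:

1. the node $(x_c,E/2)$, if $E>2\epsilon$;
2. the nodes $\big(c+\frac12\sqrt{i\ell}\,w,\ E-\frac{i\ell}4\big)$, for $1\le i\le\min(2n,E/\ell)$ and $w\in W_i$.

We denote by $\mathcal T(c_0,E_0,\epsilon)$ the tree grown from $(c_0,E_0)$.

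**Lemma 2.** *The tree $\mathcal T(c_0,E_0,\epsilon)$ has at most $2(1+E_0/\epsilon)^{96D}$ nodes. If $(x,y)\in\mathcal C$ satisfies $\|x-c_0\|^2\le E_0$ and $F(x,y)\le F^*+\epsilon/8$, then the center $c$ of some node satisfies*
$$(U_c-F^*)+\|x-x_c\|^2\le\epsilon.\tag{3}$$

*Proof.* ⋄ Give each node the weight $(1+E/\epsilon)^{96D}\ge1$. Passing to a child multiplies $E+\epsilon$ by at most $2/3$ in case 1, and by $1-i/(32D)$ in case 2. The total weight of the children, divided by that of their parent, is therefore at most
$$(2/3)^{96}+\sum_{i\ge1}3^ie^{-3i}<\tfrac12 .$$
Summing over the levels of the tree gives the first claim.

⋄ As the tree is finite, it remains to show that a node containing $x$ either satisfies (3) or has a child containing $x$. Put $d=x-c$.

Suppose first that $N_c[d]\le\ell D$. Then (2) gives
$$(U_c-F^*)+\|x-x_c\|^2\le\frac\epsilon8+\frac E4+\frac{E+\epsilon}8=\frac{3E}8+\frac\epsilon4 .$$
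If $E\le2\epsilon$, we obtain (3). Otherwise the right-hand side is at most $E/2$, and $x$ lies in the child of case 1.

Suppose now that $N_c[d]>\ell D$. Let $\omega_1\ge\dots\ge\omega_{2n}$ be the eigenvalues of $N_c$, and let $\omega_{2n+1}=0$. Then
$$N_c[d]=\sum_i(\omega_i-\omega_{i+1})\|\Pi_id\|^2,\qquad\sum_i i(\omega_i-\omega_{i+1})=\operatorname{tr}N_c\le D .$$
Hence $\|\Pi_id\|^2>i\ell$ for some $i$, and in particular $i\ell<E$. Some $w\in W_i$ satisfies $w^Td\ge\frac12\|\Pi_id\|\ge\frac12\sqrt{i\ell}$. It follows that
$$\big\|d-\tfrac12\sqrt{i\ell}\,w\big\|^2\le E-\tfrac{i\ell}2+\tfrac{i\ell}4,$$
so $x$ lies in a child of case 2. ∎

To improve the exponent $96D$, we will grow these trees over one scale at a time and merge nearby points between scales. We therefore need to count separated near-optimal points. An *$\epsilon$-packing* is a set of points $x$ at mutual distances greater than $8\sqrt\epsilon$, each of which has some $y$ with $(x,y)\in\mathcal C$ and $F(x,y)\le F^*+2\epsilon$.

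**Lemma 3.** *Let $X$ be an $\epsilon$-packing contained in a ball of squared radius $E$. Then*

*(a) $|X|\le2\big(1+E/(16\epsilon)\big)^{96D}$;*

*(b) $|X|\le2^{O(D)}(E/\epsilon)^{D/(2\kappa)}$ if $E\ge2\epsilon$.*

*Proof.* ⋄ For (a), apply Lemma 2 with $16\epsilon$ in place of $\epsilon$. Every point of $X$ is within $4\sqrt\epsilon$ of some $x_c$, and no $x_c$ is that close to two points of $X$.

⋄ For (b), take a large integer $m$ and define $\gamma>0$ by $(1-\gamma\kappa)^m=\epsilon/E$. We may assume that $\gamma(1+D)\le1$. For $0\le l\le m$, set
$$\tau_l=(1-\gamma\kappa)^l\,\frac ED,\qquad\Psi_l(c)=\sum_{x\in X}\exp\Big(-\frac{\|x-c\|^2}{2\tau_l}\Big).$$
The center $c_0$ of the ball satisfies $\Psi_0(c_0)\ge e^{-D/2}|X|$. We claim that for every $c$ and every $l<m$ there is a point $c'$ with
$$\Psi_{l+1}(c')\ge(1-\gamma D)^{1/2}\,e^{-\gamma\epsilon/\tau_{l+1}}\,\Psi_l(c).\tag{4}$$

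To prove the claim, consider the quadratic function
$$R(x)=(1-\gamma)\|x-c\|^2-\gamma N_c[x-c]+\gamma\|x-x_c\|^2 .$$
It is non-negative everywhere, because $\gamma N_c\preceq\gamma D\,\mathrm{Id}\preceq(1-\gamma)\mathrm{Id}$. Its quadratic part is $K=\mathrm{Id}-\gamma N_c\succ0$. Hence $R(x)\ge K[x-\bar c]$, where $\bar c$ minimizes $R$. For $x\in X$, inequality (2) and $U_c\ge F^*$ give
$$R(x)\le(1-\gamma\kappa)\|x-c\|^2+2\gamma\epsilon .$$
Let $c'$ be Gaussian with mean $\bar c$ and covariance $\tau_{l+1}(K^{-1}-\mathrm{Id})\succeq0$. The Gaussian integral gives
$$\mathbb E\exp\Big(-\frac{\|x-c'\|^2}{2\tau_{l+1}}\Big)=(\det K)^{1/2}\exp\Big(-\frac{K[x-\bar c]}{2\tau_{l+1}}\Big).$$
Moreover, $\det K\ge1-\gamma\operatorname{tr}N_c\ge1-\gamma D$. Summing over $X$ shows that (4) holds in expectation, and hence for some $c'$.

We now apply (4) $m$ times, starting from $c_0$. Since $\tau_m=\epsilon/D$, we have $\sum_{l=1}^m\gamma\epsilon/\tau_l\le D/\kappa$. We thus reach a point $c_m$ with
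$$\Psi_m(c_m)\ge(1-\gamma D)^{m/2}\,e^{-D/2-D/\kappa}\,|X| .$$
To bound the left-hand side, split $X$ into the shells $i\epsilon\le\|x-c_m\|^2<(i+1)\epsilon$ and apply (a) to each of them. As $D\ge1$,
$$\Psi_m(c_m)\le2\sum_{i\ge0}e^{-iD/2}(i+2)^{96D}\le2\Big(\sum_{i\ge0}e^{-i/2}(i+2)^{96}\Big)^D=2^{O(D)} .$$
Finally, $(1-\gamma D)^{m/2}$ tends to $(\epsilon/E)^{D/(2\kappa)}$ as $m\to\infty$. This proves (b). ∎

It remains to choose the first centers. Let $\Pi$ project orthogonally onto the range of $T$, and let $(x,y)\in\mathcal C$. Since $S=\mathrm{Id}-T\succeq0$, we have
$$\|x-\Pi x\|^2\le S[x]\le\Delta,\qquad\|\Pi x\|^2\le\Delta+\Theta .$$
Let $\mathcal L_0$ be a $\sqrt\Delta$-net of the ball of radius $\sqrt{\Delta+\Theta}$ in the range of $T$. We can take
$$|\mathcal L_0|\le3^k(1+\Theta/\Delta)^{k/2}.$$
Every such $x$ is within squared distance $2\Delta$ of $\mathcal L_0$.

**Algorithm 1** (accuracy $0<\epsilon\le\Delta$).

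* **Step 1.** Solve the rank relaxation. Deduce $H$, $M$ and $\mathcal L_0$.
* **Step 2.** For $i=0,\dots,\lceil\log_2(\Delta/\epsilon)\rceil$, set $\epsilon_i=2^{-i}\Delta$ and run the following phase.
  * Grow $\mathcal T(c,162\epsilon_i,\epsilon_i)$ for every $c\in\mathcal L_i$. Let $U$ be the least value $U_c$ found so far.
  * Among the points $x_c$ of this phase with $U_c\le U+\epsilon_i$, select a maximal subset $\mathcal L_{i+1}$ with mutual distances greater than $8\sqrt{\epsilon_i}$.
* **Step 3.** Return $U$ and the solution $(\hat x,\hat y)$ of a problem $(P_c)$ of value $U$.

**Theorem 1.** *Algorithm 1 returns a point $(\hat x,\hat y)\in\mathcal C$ and a value $U$ such that*
$$U-\epsilon\le F^*\le F(\hat x,\hat y)\le U.$$
*The number of convex problems that it solves is at most*
$$2^{O(D)}\Big(1+\frac\Theta\Delta\Big)^{k/2}\Big(\frac\Delta\epsilon\Big)^{D/(2\kappa)}.\tag{5}$$

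*Proof.* ⋄ Fix a minimizer $(x^*,y^*)$ of $F$ over $\mathcal C$. We show by induction that $x^*$ is within squared distance $162\epsilon_i$ of $\mathcal L_i$. This holds for $i=0$.

If it holds for $i$, Lemma 2 provides a node of phase $i$ with $U_c\le F^*+\epsilon_i$ and $\|x^*-x_c\|\le\sqrt{\epsilon_i}$. At the end of the phase we therefore have $F^*\le U\le F^*+\epsilon_i$, and $x_c$ is a candidate for $\mathcal L_{i+1}$. By maximality, some point of $\mathcal L_{i+1}$ is within $9\sqrt{\epsilon_i}=\sqrt{162\epsilon_{i+1}}$ of $x^*$. This completes the induction. The last phase gives $U\le F^*+\epsilon$, and Lemma 1 gives the other inequalities.

⋄ By Lemma 2, each tree has $2^{O(D)}$ nodes. The points of $\mathcal L_{i+1}$ satisfy $F(x_c,y_c)\le U+\epsilon_i\le F^*+2\epsilon_i$, so they form an $\epsilon_i$-packing. Applying Lemma 3(b) in each of the initial balls of squared radius $2\Delta$ gives
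$$|\mathcal L_{i+1}|\le|\mathcal L_0|\,2^{O(D)}\,2^{(i+1)D/(2\kappa)}.$$
Summing this geometric series proves (5). ∎

For $\kappa=1$, the last factor of (5) is the cost of a grid search with second-order bounds on $D$ variables. In this sense, $D$ is the effective number of non-convex equalities. When the optima are isolated, the count is logarithmic in $1/\epsilon$, with a constant that does not involve $n$. For OPF, this requires fixing a reference angle in $\mathcal C$.

**Corollary 1.** *Suppose that $F(x,y)\ge F^*+\mu\min_{j\le J}\|x-x^j\|^2$ on $\mathcal C$, for some points $x^1,\dots,x^J$ and some $\mu>0$. Then the number of convex problems solved by Algorithm 1 is at most*
$$2^{O(D)}(1+\Theta/\Delta)^{k/2}+J\,(2+1/\mu)^{O(D)}\log_2(2\Delta/\epsilon).$$

*Proof.* Each $\mathcal L_{i+1}$ lies in $J$ balls of squared radius $2\epsilon_i/\mu$. Apply Lemma 3(a). ∎

## 4. From the root gap to the size of the tree

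We now choose the penalty. Our first result needs no assumption.

**Theorem 2.** *For every instance of $(OPF)$, every cutoff $t>v_0$ and every $\eta>0$, solving at most*
$$2^{O(k+\rho\Delta/\eta)}\,(1+\Theta/\Delta)^{k/2}$$
*convex problems either proves that $OPT>t$, or yields a point with $\hat y\in\mathcal Y$, $h(\hat y)\le t$ and $\|g(\hat x,\hat y)\|_\infty\le\eta$.*

*Proof.* Run Algorithm 1 with $\theta=0$, $\lambda=2\Delta/\eta$ and $\epsilon=\Delta$. If $U>t+\Delta$, then $F^*>t$, so no feasible point costs at most $t$. Otherwise,
$$\lambda\|g(\hat x,\hat y)\|_\infty\le U-H(\hat x,\hat y)\le t+\Delta-v_0=2\Delta.\qquad∎$$

To let the tolerance tend to zero without increasing the exponent, we use the value function
$$v(u)=\min\{h(y):\ g(x,y)=u,\ y\in\mathcal Y\}.$$
The vector $u$ perturbs the demands and shifts the voltage limits. We say that the instance is *$(\beta,\delta)$-regular*, with $\beta\ge0$ and $\delta>0$, if $v(u)-\beta\|u\|_2^2$ is finite and concave on the cube $\|u\|_\infty\le\delta$.

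This condition bounds the rate at which marginal prices can rise with the demand. It allows several global optima, and switching between them. The optimal value is a semialgebraic function of $b$, so it is twice continuously differentiable near almost every point of its domain. Hence, for almost every $b$, the instance is either infeasible or regular for some $(\beta,\delta)$.

**Theorem 3.** *Let the instance be $(\beta,\delta)$-regular, with $OPT\le t$. Take $\theta>0$ and $\kappa=\frac34$, and set*
$$\eta_0=\Big(\frac1\delta+\frac\beta\theta\Big)^{-1},\qquad\lambda=\frac{2\Delta}{\eta_0},\qquad\text{so that}\quad D=k+\frac{2\rho\Delta}{\eta_0}.$$
*For every $0<\epsilon\le\Delta$, Algorithm 1 solves at most $2^{O(D)}(1+\Theta/\Delta)^{k/2}(\Delta/\epsilon)^{2D/3}$ convex problems, and its output satisfies*
$$U-\epsilon\le OPT\le U,\qquad H(\hat x,\hat y)\le OPT+\epsilon,\qquad\|g(\hat x,\hat y)\|_\infty\le\epsilon\,\eta_0/\Delta .$$

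*Proof.* Let $\Gamma(u)=v(u)+\phi^Tu-v_0$. This is the minimum of $H-v_0$ over the points with mismatch $u$ and $y\in\mathcal Y$. Hence $\Gamma\ge0$ and $\Gamma(0)=OPT-v_0\le\Delta$.

Fix $u\ne0$ and put $s=\|u\|_\infty/\eta_0$. We claim that
$$\Gamma(u)\ge\Gamma(0)-s\Delta-\theta\|u\|_1.\tag{6}$$
If $s\ge1$, the right-hand side is non-positive and there is nothing to prove. If $s<1$, we use that $\|u/s\|_\infty=\eta_0\le\delta$. Concavity on the segment from $0$ to $u/s$ gives
$$\Gamma(u)-\beta\|u\|_2^2\ \ge\ (1-s)\Gamma(0)+s\Big(\Gamma(u/s)-\frac{\beta\|u\|_2^2}{s^2}\Big)\ \ge\ \Gamma(0)-s\Delta-\frac{\beta\|u\|_2^2}{s}.$$
Moreover, $\beta\|u\|_2^2/s\le\beta\|u\|_1\|u\|_\infty/s=\beta\eta_0\|u\|_1\le\theta\|u\|_1$. This proves (6).

Applying (6) to $u=g(x,y)$, we obtain
$$F(x,y)\ge OPT+\frac\Delta{\eta_0}\|g(x,y)\|_\infty\quad\text{on }\mathcal C.$$
Thus $F^*=OPT$, and all the claims follow from Theorem 1. ∎

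The lower bound $U-\epsilon$ is valid for every $\lambda$. One can therefore double $\lambda$ until the mismatch is small enough, without knowing $\beta$ or $\delta$.

## 5. Some lower bounds

We first show that the exponents above cannot be substantially improved. By the sparsification lemma [12], the Exponential Time Hypothesis (ETH) implies that 3-SAT formulas with $N$ variables and clauses in total cannot be decided in time $2^{o(N)}$.

**Theorem 4.** *There are a constant $\eta>0$ and a family of OPF instances, given with optimal multipliers $\phi$, such that $k=4$, $\rho=O(1)$ and $\Theta/\Delta=O(1)$, and such that the following holds. Under ETH, no algorithm performs the task of Theorem 2 on this family in time $2^{o(\Delta)}\operatorname{poly}(n)$.*

*Proof.* ⋄ We use the following *halving problem*. We are given sets $J$ of size 2 or 4, such that each element lies in at most three sets and in at least one pair. We ask for a set of elements that contains exactly half of each $J$.

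There is a linear-size reduction from 3-SAT to this problem, through not-all-equal 3-SAT. Indeed, three literals are not all equal if and only if exactly two of them and of a fresh variable can be made true. Each variable is then replaced by a chain of pairs. The elements of the chain carry the variable and its negation alternately, and each occurrence uses its own element.

⋄ Our network has two generators $0$ and $1$, one generator for each element, and two load buses $m_J$ and $a_J$ for each set. Its lines are as follows.

* Lines of admittance 1 join $0$ to $m_J$, join $m_J$ to $a_J$, and join $1$ to every element.
* Lines of admittance $-\mathrm j$ join $a_J$ to the elements of $J$.

All magnitudes are fixed to 1. The injection is fixed to $0$ at $m_J$ and to $\mathrm j|J|/2$ at $a_J$. The generators have no demand and have limits $\pm8n$. The cost is the total active production, and $t=n$.

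Let $\phi$ be 1 on the active balances and 0 elsewhere. Then $H=S[x]$ is the sum of $|V_i-V_{i'}|^2$ over the lines of admittance 1. These lines form two components, so $S$ has corank 4, $v_0=0$ and $\Delta=n$.

These multipliers are optimal. To see this, put $V=1$ on the component of bus 0 and $V=e^{\pm\mathrm j\pi/3}$ on the other component. The average of the two matrices $xx^T$ obtained in this way is feasible for the rank relaxation, and its cost is 0.

Take $T[x]=n(|V_0|^2+|V_1|^2)$, so that $\Theta=2n$. Take $\alpha_0=\alpha_1=\sqrt n$, and $\alpha_i=1$ elsewhere. Every other bus is joined to bus 0 or 1 by at most two lines of admittance 1, and each line is used by at most two of these paths. Hence $\sum_i|V_i|^2=O(M[x])$. By Cauchy–Schwarz, $(|I_0|^2+|I_1|^2)/n\le S[x]$, and all other buses have bounded degree. So $\sum_rB_r\preceq O(1)M$, and $\rho=O(1)$ by (1).

⋄ Suppose that the halving problem has a solution. Give the chosen elements the voltage $e^{\mathrm j\pi/3}$, the other elements $e^{-\mathrm j\pi/3}$, and all remaining buses the voltage 1. This point is feasible and costs at most $n$.

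Conversely, consider a point of mismatch at most $\eta$, rotated so that $V_0>0$. For each $J$, consider the local system formed by the balances at $m_J$ and $a_J$ and by the magnitudes of the buses that appear in them. In an exact solution, the active balance at $m_J$ forces $V_{m_J}=V_{a_J}=1$. The balance at $a_J$ then reads $\sum_{i\in J}V_i=|J|/2$. For a pair, this forces the two voltages to be $e^{\mathrm j\pi/3}$ and $e^{-\mathrm j\pi/3}$.

There are only two types of local system. By compactness, there is an absolute constant $\eta>0$ for which each local solution of mismatch at most $\eta$ is within $1/20$ of an exact one, in every voltage. Each element then has a voltage within $1/20$ of $e^{\pm\mathrm j\pi/3}$, and $|\operatorname{Im}\sum_{i\in J}V_i|\le1/5$ for every $J$. So the elements with $\operatorname{Im}V_i>0$ halve every set.

The task of Theorem 2 therefore decides the halving problem, whose size is of order $n=\Delta$. ∎

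For the general problems covered by Theorem 1, the constant in the exponent $D/2$ is also optimal. We use the Strong ETH, in the form that CNF formulas with $N$ variables cannot be decided in time $2^{(1-\xi)N}$ times a polynomial, for any $\xi>0$. The reduction is in the spirit of [20].

**Proposition 1.** *Allow arbitrary matrices $A_r$ and additional linear constraints in $\mathcal C$, and let $\theta=0$ and $\kappa=1$. Under the Strong ETH, for no $\xi>0$ can $F^*$ be computed within $\epsilon$ in time $(\Delta/\epsilon)^{(1-\xi)D/2}$, multiplied by a function of $(D,\Theta/\Delta)$ and by a fixed polynomial in the input size.*

*Proof.* Split the $N$ variables of a formula into $k$ blocks. Number the assignments of each block by $j=1,\dots,L$, where $L=2^{N/k}$. For each block $a$, take a probability vector $(y_{aj})_j$ and impose $x_a=\sum_j(j/L)y_{aj}$. For each clause, require the block assignments that satisfy it to have total weight at least 1.

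Let $g=\|x\|_2^2-w$ with $w\in[0,k]$, and let $h=\sum_{a,j}(j/L)^2y_{aj}-w$. Take $\phi=0$, $t=1$, $T=k\,\mathrm{Id}$, $\Theta=k^2$ and $\lambda=1$. Then $\rho=1$ and $D=\Delta=k+1$.

The function $F$ is at least the sum of the variances of $j/L$ under the $k$ distributions, with equality when $g=0$. So $F^*=0$ if the formula is satisfiable. Conversely, suppose that the sum of the variances is below $1/(4L^2)$. By Chebyshev's inequality, the total weight outside the $k$ assignments nearest to the means is below 1. These assignments then satisfy every clause.

An accuracy $\epsilon$ of order $L^{-2}$ thus decides the formula. The running time would be $L^{(1-\xi)(k+1)+O(1)}$ times a polynomial in the size of the formula. For large $k$, this contradicts the Strong ETH. ∎

We finally compare Algorithm 1 with COPF [14]. On a box $\prod_j[l_j,u_j]$, COPF introduces variables $\zeta_j$ with
$$x_j^2\le\zeta_j\le x_j^2+(u_j-x_j)(x_j-l_j),$$
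and sets $z_i=\zeta_i+\zeta_{i+n}$. It minimizes $H$ subject to $y\in\mathcal Y$ and, for each balance, to
$$\pm g_r+\lambda_{\min}(\pm A_r)\,\sigma\le0,\qquad\text{where }\sigma=\textstyle\sum_j(\zeta_j-x_j^2).\tag{7}$$

**Proposition 2.** *For every $n\ge3$ there is a star network with $OPT=3/4$, and with optimal multipliers giving $v_0=9/16$, for which the following hold.*

*(a) Every partition of the root box into boxes whose COPF bounds all exceed $5/8$ has at least $4^{n-2}$ boxes.*

*(b) Algorithm 1 reaches accuracy $\epsilon$ with $O(n^2)\,\epsilon^{-O(1)}$ convex problems.*

*Proof.* Bus 1 is a generator with $|V_1|=1$. Bus 2 has active demand $3/16$, no reactive demand, and $1/25\le|V_2|^2\le1/4$. It is joined to bus 1 by a line of admittance 1. The other $L=n-2$ buses are generators with $1/4\le|V_i|^2\le4$, joined to bus 1 by lines of admittance $1/16$. The generators have no demand and have limits $\pm8n$. The cost is the total active production.

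For $V_1=1$, the balance at bus 2 has the solutions $V_2=1/4$ and $V_2=3/4$. Only the first is allowed, so $OPT=3/4$.

Put the multiplier 1 on the active balance of each generator and $-1$ on that of bus 2. Put the multipliers $-1$ and $1$ on the magnitudes of buses 1 and 2. This gives
$$H=\tfrac{13}{16}-z_2+\tfrac1{16}\sum_{i\ge3}|V_i-V_1|^2,\qquad v_0=\tfrac9{16}.$$
The rank relaxation attains this value when $|V_2|^2$ and $V_1\bar V_2$ are relaxed to $1/4$ and $7/16$, and the other generators copy bus 1. So these multipliers are optimal.

⋄ For (a), consider the cube of points with $V_1=1$, $V_2=1/2$ and $V_i=1+\mathrm jf_i$, where $|f_i|\le L^{-1/2}$ for $i\ge3$. Suppose that a box meets it in a sub-box with sides $w_i$ such that $\sum_iw_i^2\ge1/4$.

Let $x$ be the midpoint of this sub-box. Take $\zeta=f_i^2+w_i^2/4$ on the coordinates $f_i$ with $i\ge3$, and $\zeta_j=x_j^2$ on the others. Let each generator produce its exact injection. The constraints on $\zeta$ and the voltage limits hold, and $\sigma\ge1/16$.

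All balances have zero mismatch, except the active balance at bus 2, where $g_r=-1/16$. The matrix of this balance has a diagonal entry equal to 1, so $\lambda_{\min}(-A_r)\le-1$. Since every $\lambda_{\min}(\pm A_r)$ is non-positive, (7) holds. Moreover $H\le9/16+1/16=5/8$ at this point.

A box whose bound exceeds $5/8$ therefore has $\sum_iw_i^2<1/4$. By the arithmetic–geometric mean inequality, it meets the cube in a volume below $(4L)^{-L/2}$. The cube has volume $(4/L)^{L/2}$, which proves (a).

⋄ For (b), take $t=3/4$ and $T[x]=n|V_1|^2+|V_2|^2$. Take $\alpha_1=\sqrt n$, and $\alpha_i=1$ elsewhere. Then $k=4$ and $\Theta=O(n)$. As in Theorem 4, $\sum_rB_r\preceq O(1)M$.

For a small perturbation $u$, it is optimal to take $V_i=V_1$ for $i\ge3$, and $V_2$ follows the simple root near $1/4$. So $v(u)$ is an affine function plus a smooth function of three coordinates of $u$, and this smooth function does not depend on $n$. The instance is thus regular with absolute constants $\beta$ and $\delta$. Theorem 3 applies with $D=O(1)$. ∎

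A slab removed by a bound-tightening step counts as one box of the partition in (a). So the bound tightening suggested in [14] does not remove this exponential growth.

## 6. Conclusion

We have shown that one semidefinite solve, followed by compact convex quadratic problems, solves the OPF problem globally with a number of nodes whose exponent is linear in the corank and in the normalized root gap. This linear dependence on the gap is optimal under ETH. Branching on coordinates with the relaxation of [14] cannot achieve it. Our algorithm branches instead along directions given by the multipliers of each node.

The result is theoretical. Our constants are large and we have run no experiments. The points that we return satisfy the constraints only up to the stated mismatch. The quantities $k$, $\rho$ and $1/\eta_0$ may also grow with the size of a poorly conditioned network. A next step is to measure them on standard instances, and to test the eigenvectors of $N_c$ as a branching rule in existing solvers.
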